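\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}: }
\newcommand{\QED}{\hfill\emph{Q.E.D.}\medskip}
\begin{document}

\title{Uniform Rates for Kernel Estimators on Almost Every Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study kernel estimators of absolutely regular processes when the regressor is a typical $d$-dimensional linear index of $p$ covariates and nothing is assumed about joint densities. For $d<p/2$, mixing coefficients of order $j^{-b}$ and $\delta$ moments guarantee the uniform rate of independent data on almost every index if and only if $1/b+2/\delta<1-d/p$. We find the exact constant and bound the dimension of the exceptional set. With two covariates no polynomial mixing rate suffices, and we find the logarithmic loss. For all $p$ and $d$, the worst polynomial loss is determined exactly by a Kakeya maximal operator. In particular, the Kakeya maximal conjecture is equivalent to a statement about kernel regression. We give an application to Expected Shortfall.

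\begin{description}
\item[Keywords:] Kernel estimation; Index models; Mixing; Kakeya maximal function.
\item[\emph{JEL classification:}] C14; C22.
\end{description}
\end{abstract}

\section{Introduction}

With independent data, the uniform stochastic error of a kernel estimator in dimension $d$ has order $\sqrt{\log n/(nh^d)}$. Its constant is known from Bickel and Rosenblatt (1973), Stute (1982), Einmahl and Mason (2000) and Gin\'e and Guillou (2002). Masry (1996), Hansen (2008) and Kristensen (2009) obtain the same rate for mixing data by bounding the joint densities of the regressor at two dates. Such bounds fail at every lag for covariates that can stay constant during spells of unbounded length. Under absolute regularity they are unnecessary for integrated losses; see Viennet (1997) and Dedecker and Merlev\`ede (2017). The uniform loss is more delicate, because one window in which the process lingers can spoil it.

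Escanciano (2020) treats the regressor $W(X_t)$ as a parameter, with linear indices as the leading application, and makes no assumption on joint densities. His condition on the dependence and moments can be written $1/b+2/\delta<1$. The stochastic rate $(nh^d)^{-1/2}$ stated there lacks the logarithm required by independent data. Its proof also bounds the norm of Doukhan, Massart and Rio (1995) by a multiple of the $L_2$ norm, which is not possible under polynomial mixing. We do not use that result, but its setting suggests a question that appears to be new. For a given process, \emph{how many indices} enjoy the rate of independent data?

In this paper we answer this question. For a single index of $p\geq3$ covariates, almost every index does so if $1/b+2/\delta<1-1/p$, and otherwise there may be none. If $1/b+2/\delta\leq1/2$, the exceptions form a set of dimension at most one, however large $p$ is. For $p=2$ every index can be exceptional, whatever the value of $b$, because there are planar sets of small area that contain a segment in every direction. Relative to the time series results above, we remove the conditions on joint densities and conditional moments, identify the exact threshold, and obtain the constant. The price is a null set of indices, which depends on the process and cannot be removed.

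Our method summarizes the dependence by one function $g$ on the covariate space. The error on an index is controlled by the largest average of $g$ over the kernel windows of that index, which is a Kakeya maximal function. Conversely, functions with a large maximal function generate processes with a large error. The ingredients have known sources. The covariance weight is that of Delyon (1990) and Viennet (1997). The Fourier argument follows Falconer (1980), Oberlin and Stein (1982) and Peres and Schlag (2000). The lower bounds use a variant of the Markov chain of Doukhan, Massart and Rio (1994), and the random rotations of Stein (1961) and Bourgain (1991).

We now fix notation. Let $1\leq d<p$, let $\Theta$ be the set of $p\times d$ matrices with orthonormal columns, and let $\sigma$ be its rotation invariant probability. ``Almost every $\theta$'' refers to $\sigma$. Let $\BB\subset\R^p$ be a ball centered at the origin, whose radius is immaterial. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. For an integrable $F$ supported in $\BB$, put
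\[
R_\theta F(w)=\int_{\{\theta^\top x=w\}}F,\qquad
\M_hF(\theta)=\sup_{w\in\R^d}\frac1{h^d}\int_{\{|\theta^\top x-w|\leq h\}}|F(x)|\,dx .
\]
The letters $c,C$ stand for positive constants that may vary. Clearly $\M_hF(\theta)\leq C\|R_\theta|F|\,\|_\infty$. Covering a ball by smaller ones gives, for $L\geq1$,
\begin{equation}\label{cover}
\M_{h'}F(\theta')\leq C_L\,\M_hF(\theta)\qquad\text{if }h'\geq h/L\text{ and }|\theta'-\theta|\leq Lh .
\end{equation}
Outer probability is understood where needed.

\section{Uniform Rate Results}

We observe $Z_t=(Y_t,X_t)$, $t=1,\ldots,n$, where $Y_t$ is a random vector and $X_t\in\R^p$. The coefficient $\beta_j$ is the total variation distance between the joint law of $(Z_t)_{t\leq0}$ and $(Z_t)_{t\geq j}$ and the product of their laws. For $\varphi$ in a class $\Upsilon$ of dependent variables, define
\begin{align*}
\widehat T_{\varphi,\theta,h}(w)&=\frac1{nh^d}\sum_{t=1}^n\varphi(Z_t)K\left(\frac{w-\theta^\top X_t}h\right),\\
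\Delta_n(\theta,h)&=\sup_{\varphi\in\Upsilon}\sup_{w\in\R^d}\left|\widehat T_{\varphi,\theta,h}(w)-\E\widehat T_{\varphi,\theta,h}(w)\right|.
\end{align*}
The target is $T_{\varphi,\theta}(w)=\E[\varphi(Z_t)|\theta^\top X_t=w]f_\theta(w)$, where $f_\theta$ is the density of $\theta^\top X_t$. The bias does not involve the dependence, so we postpone it to Section 3.

\begin{assumption}\label{A1}
The process $(Z_t)_{t\in\mathbb Z}$ is strictly stationary with $\beta_j=O(j^{-b})$, $1<b<\infty$, and $X_t$ has a bounded density $f$ supported in $\BB$.
\end{assumption}

\begin{assumption}\label{A2}
The class $\Upsilon$ has an envelope $G\geq1$ with $G(Z_t)\in L_\delta$, $2<\delta\leq\infty$. For $0<\eps<1$ it is covered by $C\eps^{-C}$ brackets of $L_2$ size $\eps$. Moreover,
\[
\frac1s:=\frac1b+\frac2\delta<1 .
\]
\end{assumption}

\begin{assumption}\label{A3}
The kernel $K$ is Lipschitz, vanishes outside the unit ball and integrates to one.
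\end{assumption}

\begin{assumption}\label{A4}
$h_n=n^{-\eta}$, where $0<\eta<\bar\eta:=\dfrac{b\,(1-1/s)}{d\,(b+1)}$.
\end{assumption}

\noindent A process and a class satisfying Assumptions \ref{A1} and \ref{A2} will be called a \emph{model of type} $(b,\delta)$. The requirement $s>1$ is the condition $b>\delta/(\delta-2)$ of Escanciano (2020). Unlike him, we take bounded covariates and polynomial bracketing numbers. Assumptions \ref{A3} and \ref{A4} are in force throughout this section. In all our counterexamples $\Upsilon$ has one element, $T_{\varphi,\theta}=0$, and $(X_1,\ldots,X_n)$ has a density.

Define the rate
\[
r_n:=\sqrt{\frac{\log n}{nh_n^d}} .
\]
Our first result holds simultaneously for all indices and bandwidths.

\begin{theorem}\label{basic}
For every model of type $(b,\delta)$ there is a function $g\geq0$ on $\BB$ with $|\{g>t\}|\leq Ct^{-s}$ such that, with probability tending to one,
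\[
\Delta_n(\theta,h)\leq C\sqrt{\frac{(1+\M_hg(\theta))\log n}{nh^d}}\qquad\text{for all }\theta\in\Theta,\ h_n\leq h\leq1 .
\]
\end{theorem}

The next result gives the threshold. Its uniformity accommodates estimated indices and data-dependent bandwidths.

\begin{theorem}\label{main}
Let $d<p/2$.
\begin{enumerate}
\item[(i)] If $1/b+2/\delta<1-d/p$, then in every model of type $(b,\delta)$ almost every $\theta$ satisfies, for all $L$,
\begin{equation}\label{rate}
\sup_{h_n\leq h\leq1}\ \sup_{|\theta'-\theta|\leq Lh}\sqrt{\frac{nh^d}{\log n}}\,\Delta_n(\theta',h)=O_\PP(1).
\end{equation}
\item[(ii)] If $1/b+2/\delta\geq1-d/p$, there is a model of type $(b,\delta)$ in which $\Delta_n(\theta,h_n)=O_\PP(r_n)$ fails for every $\theta$.
\item[(iii)] In case (i) with $d=1$, the set where (\ref{rate}) fails has Hausdorff dimension at most $\max\{1,1/(s-1)\}$. The bound is attained whenever it is an integer, and hence for all $s\geq2$.
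\end{enumerate}
\end{theorem}

To state the constant, let $\Upsilon=\{\varphi\}$ and define
\[
v(x)=f(x)\sum_{j\in\mathbb Z}\E\left[\varphi(Z_0)\varphi(Z_j)1(X_j=X_0)\,|\,X_0=x\right].
\]

\begin{theorem}\label{const}
In case (i) of Theorem \ref{main}, the series converges absolutely almost everywhere. For almost every $\theta$, the function $R_\theta v$ has a continuous version and
\[
\sqrt{\frac{nh_n^d}{2\log h_n^{-d}}}\;\Delta_n(\theta,h_n)\ \longrightarrow_\PP\ \|K\|_2\,\sqrt{\max_wR_\theta v(w)} .
\]
\end{theorem}

\noindent If $\PP(X_j=X_0)=0$ for $j\neq0$, then $R_\theta v(w)=\E[\varphi^2(Z_0)|\theta^\top X_0=w]f_\theta(w)$, and the limit is that of independent data.

The restriction $d<p/2$ excludes a single index of two covariates. The conclusion is different in that case.

\begin{theorem}\label{plane}
Let $p=2$, $d=1$ and $b>2$. In every model of type $(b,\infty)$, if $\theta$ is drawn from $\sigma$ independently of the data, then
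\[
\Delta_n(\theta,h_n)=O_\PP\left(r_n(\log n)^{1/(2b)}\right).
\]
There is a model of type $(b,\infty)$ in which, for every $\theta$,
\[
\liminf_n\PP\left(\Delta_n(\theta,h_n)\geq c\,r_n(\log n)^{1/(2b)}\right)>0 .
\]
\end{theorem}

For general $p$ and $d$, let $\kappa(s)$ be the infimum of the $\kappa\geq0$ for which
\[
\|\M_hF\|_{L_s(\sigma)}\leq Ch^{-\kappa}\|F\|_s\qquad\text{for all }0<h<1\text{ and }F\in L_s(\BB).
\]
When $d=p-1$ the windows are tubes, and $\kappa(p)=0$ is the Kakeya maximal conjecture in $\R^p$. See Bourgain (1991) and Oberlin (2007) for other values of $d$.

\begin{theorem}\label{kakeya}
Let $1\leq d<p$.
\begin{enumerate}
\item[(i)] If $\kappa>\kappa(s)$, then in every model of type $(b,\delta)$ almost every $\theta$ satisfies
\begin{equation}\label{krate}
\Delta_n(\theta,h_n)=O_\PP\left((nh_n^{d+\kappa})^{-1/2}\right).
\end{equation}
\item[(ii)] If $0\leq\kappa<\kappa(s)$ and $\eta<(s-1)/(d(s+2))$, there is a model of type $(b,\delta)$ in which (\ref{krate}) fails for every $\theta$.
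\item[(iii)] We have $\kappa(s)\geq\max\{0,\,p/s-(p-d)\}$. Equality holds for all $s$ if $\kappa(p/(p-d))=0$, and this is the case when $d\leq p/2$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) with $b=p$ and $\delta=\infty$ give the following equivalence.

\begin{corollary}
Let $d=p-1$ and $\eta<1/(p+2)$. The Kakeya maximal conjecture holds in $\R^p$ if and only if, in every model of type $(p,\infty)$, almost every $\theta$ satisfies $\Delta_n(\theta,h_n)=O_\PP(n^\eps r_n)$ for all $\eps>0$.
\end{corollary}

\noindent The preprint OpenAI (2026) gives a proof of the conjecture in $\R^3$. It yields $\kappa(s)=\max\{0,3/s-1\}$ for $(p,d)=(3,2)$, which completes the list of exponents for $p\leq3$. None of our proofs uses it. We do not evaluate $\kappa(s)$ in the remaining cases with $d>p/2$. Nor do we know whether the bound in Theorem \ref{main}(iii) is attained when it is not an integer.

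\section{Application to Conditional Expected Shortfall}

Escanciano (2020) considers the Expected Shortfall of a portfolio given a single index of the covariates. We take the threshold to be affine, as it is when Value-at-Risk is estimated by linear quantile regression. For $\lambda=(a,c_0,c_1)$ in a bounded set, let $U_\lambda=-a^\top Y_t-c_0-c_1^\top X_t$ and
\[
CES_{\lambda,\theta}(w)=\E[-a^\top Y_t\,|\,U_\lambda>0,\ \theta^\top X_t=w]=\frac{T_{\varphi_1,\theta}(w)}{T_{\varphi_2,\theta}(w)},
\]
where $\varphi_1=-a^\top Y_t1(U_\lambda>0)$ and $\varphi_2=1(U_\lambda>0)$. Given an estimated index $\hat\theta\in\Theta$ and a bandwidth $\hat h$, the estimator is $\widehat{CES}_\lambda=\widehat T_{\varphi_1,\hat\theta,\hat h}/\widehat T_{\varphi_2,\hat\theta,\hat h}$.

\begin{assumption}\label{A5}
(i) $|Y_t|\in L_\delta$, and the $U_\lambda$ have uniformly bounded densities. (ii) For an integer $\alpha\geq2$, the functions $T_{\varphi_j,\theta}$ and their first $\alpha$ derivatives are bounded on $\R$, uniformly in $\lambda$ and $\theta$, and $\int w^lK(w)dw=0$ for $0<l<\alpha$. (iii) With probability tending to one, $c\leq\hat h\,(n/\log n)^{1/(2\alpha+1)}\leq C$.
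\end{assumption}

\begin{theorem}\label{ES}
Let $d=1$ and $p\geq3$, and let Assumptions \ref{A1}, \ref{A3} and \ref{A5} hold with
\[
\frac1b+\frac2\delta<1-\max\left\{\frac1p,\ \frac{b+1}{b(2\alpha+1)}\right\}.
\]
Then for almost every $\theta$, every $\hat\theta$ with $|\hat\theta-\theta|=O_\PP(\hat h)$, and every $\tau>0$,
\[
\sup_{(\lambda,w):\,T_{\varphi_2,\hat\theta}(w)\geq\tau}\left|\widehat{CES}_\lambda(w)-CES_{\lambda,\hat\theta}(w)\right|=O_\PP\left((\log n/n)^{\alpha/(2\alpha+1)}\right).
\]
\end{theorem}

\noindent For example, with $\alpha=2$, four moments and at least four covariates, $b>4$ suffices. Apart from the mixing rate, every condition on the process concerns the law of a single observation.

\section{Proofs}

Let $P$ be the law of $Z_0$. Write $S_I(F)=\sum_{t\in I}(F(Z_t)-\E F(Z_0))$, and write $S_n$ when $I=\{1,\ldots,n\}$. For $j\in\mathbb Z$, let $\mu_j$ be the total variation measure of the difference between the law of $(Z_0,Z_j)$ and $P\otimes P$. Its first marginal has a density $B_j\in[0,2]$ with respect to $P$, and $\E B_j\leq2\beta_{|j|}$. By stationarity its second marginal has density $B_{-j}$. Since $P$ has no atoms, $B_0=2$. Define
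\[
B=\sum_jB_j,\qquad g_j(x)=f(x)\E[G^2B_j(Z_0)|X_0=x],\qquad g=\sum_jg_j .
\]
Integrating $|F(z)F'(z')|\leq(F(z)^2+F'(z')^2)/2$ against $\mu_j$ gives
\begin{equation}\label{cov}
|\mathrm{Cov}(F(Z_0),F'(Z_j))|\leq\tfrac12\E[F^2B_j]+\tfrac12\E[F'^2B_{-j}],\qquad
\mathrm{Var}\,S_m(F)\leq m\,\E[F^2B].
\end{equation}
If $|F(z)|\leq G(z)|H(x)|$, then $\E[F^2B]\leq\int H^2g$.

We have $B\leq4m+2+\sum_{|j|>m}B_j$, and the last sum exceeds $m$ with probability at most $Cm^{-b}$. Thus $P(B>t)\leq Ct^{-b}$. As $2s/\delta+s/b=1$, it follows that $P(G^2B>t)\leq Ct^{-s}$. Hence, for every event $D$,
\begin{equation}\label{weak}
\E[G^2B1_D]\leq C\,\PP(D)^{1-1/s}.
\end{equation}
In particular $\int_Eg\leq C|E|^{1-1/s}$ for $E\subset\BB$. So $|\{g>t\}|\leq Ct^{-s}$, and $g\in L_u$ for all $u<s$.

Put $q=\lceil n^{1/(b+1)}\rceil$, $Q=q\lceil\log n\rceil$ and $M=q^{b/\delta}$, with $M=\|G\|_\infty$ if $\delta=\infty$. Write $\bar F=F1(G\leq M)$. Assumption \ref{A4} gives, with $\eps_0=d(\bar\eta-\eta)/2>0$,
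\begin{equation}\label{small}
qM+nM\beta_q+n\E[G1(G>M)]\leq Cn^{(1+b/\delta)/(b+1)}=Cn^{-\eps_0}\sqrt{nh_n^d}.
\end{equation}
Let $I\subset\{1,\ldots,n\}$ be a union of intervals, called blocks, of length at most $3Q$ and separated by gaps of length at least $q$. The coupling lemma of Berbee (1979) provides $(Z_t^*)_{t\in I}$ with independent blocks, each distributed as the original block and different from it with probability at most $\beta_q$. Let $S_I^*$ be the corresponding sum. By (\ref{small}) and Markov's inequality,
\begin{equation}\label{couple}
\sup_{|F|\leq CG}|S_I(F)-S_I^*(\bar F)|=o_\PP\left(\sqrt{nh_n^d}\right).
\end{equation}

\begin{lemma}\label{maxineq}
Each of the following holds with probability tending to one.

(a) Let $I$ be as above, with $n_I$ elements, and let $\eps>0$. Take at most $N$ functions with $|F|\leq CG$, where $N\to\infty$ and $N\leq n^C$. Suppose that the sum of $\bar F$ over each block has variance at most $\tau_F^2$ times the length of the block. Then, for all these $F$,
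\[
|S_I(F)|\leq\sqrt{2(1+\eps)n_I\tau_F^2\log N}+\sqrt{nh_n^d}.
\]

(b) Let $\mathcal H_n$ consist of the functions $x\mapsto K((w-\theta^\top x)/h)$ with $h_n\leq h\leq1$, and their pairwise differences. For all $\varphi\in\Upsilon$ and $H\in\mathcal H_n$,
\[
|S_n(\varphi H)|\leq C\Big(n\log n\int H^2g\Big)^{1/2}+C\sqrt{nh_n^d}.
\]
\end{lemma}

\pf{Lemma \ref{maxineq}}By Bernstein's inequality, $|S_I^*(\bar F)|>\sqrt{2n_I\tau_F^2y}+CQMy$ has probability at most $2e^{-y}$. Take $y=(1+\eps)\log N$ and use (\ref{small}) and (\ref{couple}). This proves (a). By (\ref{cov}), $\tau_F^2=\E[F^2B]$ is always admissible.

For (b), Assumption \ref{A3} gives a $1/n$-net of $\mathcal H_n$, for the sup norm on $\BB$, of polynomial size. For a bracket $[\varphi_-,\varphi_+]$ of size $\eps$ with $|\varphi_\pm|\leq G$, (\ref{weak}) gives
\[
\E[(\varphi_+-\varphi_-)^2B]\leq t\eps^2+Ct^{-b(1-1/s)}\qquad(t>0).
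\]
So $\Upsilon$ is covered by polynomially many brackets for which the left side is at most $n^{-2}$. Let $\varphi$ lie in such a bracket, and let $H'$ be the net point closest to $H$. Then
\[
|\varphi H-\varphi_-H'|\leq D:=C(\varphi_+-\varphi_-)+G/n,\qquad \E[D^2B]\leq Cn^{-2}.
\]
Therefore $|S_n(\varphi H)|\leq|S_n(\varphi_-H')|+|S_n(D)|+C$. Apply (a) to the functions $\varphi_-H'$ and $D$, separately on the odd and the even blocks of length $q$. Finally, $\int H'^2g\leq2\int H^2g+Cn^{-2}$. \QED

\pf{Theorem \ref{basic}}Use Lemma \ref{maxineq}(b) with $H(x)=K((w-\theta^\top x)/h)$, for which $\int H^2g\leq Ch^d\M_hg(\theta)$. \QED

The following estimate is of a classical kind. We prove the form that we need.

\begin{lemma}\label{radon}
Let $\mu$ be a finite measure on $\Theta$ such that
\[
\mu\{\theta:\mathrm{dist}(\zeta,\mathrm{span}\,\theta)\leq t\}\leq C(t/|\zeta|)^a\qquad(\zeta\in\R^p\setminus\{0\},\ t>0).
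\]
Let $1<u\leq2$, $a>d/(u-1)$ and $F\in L_u(\BB)$. Then $R_\theta F$ has a continuous version for $\mu$-almost every $\theta$, and $\int\|R_\theta F\|_\infty d\mu\leq C\|F\|_u$.
\end{lemma}

\pf{Lemma \ref{radon}}The Fourier transform of $R_\theta F$ is $\xi\mapsto\widehat F(\theta\xi)$. Let $D_0$ be the unit ball of $\R^d$, and let $D_j=\{2^{j-1}<|\xi|\leq2^j\}$ for $j\geq1$. Take a smooth compactly supported $\phi$ equal to one on $\BB$. From $F=F\phi$ we get $|\widehat F|^2\leq C|\widehat F|^2*|\widehat\phi|$. We claim that
\[
\int\!\!\int_{D_j}|\widehat\phi(\theta\xi-\zeta)|\,d\xi\,d\mu(\theta)\leq C2^{-ja}\qquad\text{for all }\zeta .
\]
For $j=0$, or for $|\zeta|\leq2^{j-2}$, this follows from the rapid decay of $\widehat\phi$. Otherwise the inner integral is at most $C(1+\mathrm{dist}(\zeta,\mathrm{span}\,\theta))^{-a-1}$, whose $\mu$-integral is at most $C|\zeta|^{-a}$.

Hence the linear map $F\mapsto\widehat F(\theta\xi)$ has norm at most $C2^{-ja/2}$ from $L_2(\BB)$ to $L_2(\Theta\times D_j)$. It is also bounded from $L_1$ to $L_\infty$. With $u'=u/(u-1)$, the Riesz--Thorin theorem and H\"older's inequality give
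\begin{equation}\label{shell}
\Big\|\int_{D_j}|\widehat F(\theta\xi)|\,d\xi\Big\|_{L_{u'}(\mu)}\leq C2^{j(d/u-a/u')}\|F\|_u .
\end{equation}
The exponent is negative when $a>d/(u-1)$. Sum over $j$ and apply Fourier inversion. \QED

By rotation invariance, $\sigma$ satisfies the hypothesis with $a=p-d$. When $d=1$, so does any measure giving mass at most $Ct^a$ to balls of radius $t$. All our lower bounds come from the next lemma, in which $\ell(x)$ is the mean length of a spell near $x$.

\begin{lemma}\label{chain}
Let $\ell:\BB\to\{1,2,\ldots\}$ and $A:\BB\to(0,\infty)$ be measurable with countably many values, with $|\{\ell>t\}|\leq Ct^{-b}$ and $A\in L_\delta$. Put
\[
\tilde g_n=A^2\ell\;1\left(\ell\geq\log\log n,\ A\ell\leq(nh_n^d)^{1/3}\right).
\]
There is a model of type $(b,\delta)$ with the following property. Suppose that, for some $\theta$ and along a sequence of $n$, there are $N\geq1$ points $w_i$, at mutual distances at least $10h_n$, with
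\[
h_n^{-d}\int_{\{|\theta^\top x-w_i|\leq h_n\}}\tilde g_n\ \geq m_n\geq1 .
\]
Then $\PP\big(\Delta_n(\theta,h_n)\geq c\sqrt{m_n\log(2N)/(nh_n^d)}\,\big)\geq c$ for all large $n$ in the sequence.
\end{lemma}

\pf{Lemma \ref{chain}}\emph{The model.} Partition $\BB$, up to a null set, into countably many cells of positive volume, on each of which $\ell$ and $A$ are constant and the diameter is at most $\exp(-e^{2\ell})$. A state is a cell together with a sign. Let $\Pi$ be normalized volume times a fair sign, and put $\chi=1/\ell$, $\bar\chi=\int\chi\,d\Pi$ and $\nu=\chi\Pi/\bar\chi$. At each step the state is redrawn from $\nu$ with probability $\chi$, and is otherwise kept. The transition operator
\[
\Lambda F=(1-\chi)F+\chi\langle\chi,F\rangle/\bar\chi
\]
is self-adjoint and positive semidefinite on $L_2(\Pi)$, and $\Lambda1=1$. So $\Pi$ is invariant, and we take the stationary chain. Given the chain, let the $X_t$ be independent and uniform on the current cells. Let $Y_t$ be $A(X_t)$ times the current sign, and take $\varphi(y,x)=y$. Then $X_t$ is uniform on $\BB$ and $\E[Y_t|X_t]=0$.

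The probability of a redraw $k\geq1$ steps after a redraw is $\langle\chi,\Lambda^{k-1}\chi\rangle/\bar\chi\geq\bar\chi$. Summing over a first redraw in $[1,j]$ and a last redraw in $[j+1,2j]$, we obtain, for states $z,z'$,
\[
\Lambda^{2j}(z,z')\geq\left(1-(1-\chi(z))^j\right)\left(1-(1-\chi(z'))^j\right)\Pi(z').
\]
The coefficients of $(Z_t)$ are at most those of the chain. Thus $\beta_{2j}\leq2\int e^{-j/\ell}d\Pi\leq Cj^{-b}$.

\emph{The lower bound.} Write $h=h_n$. There are $z_0$ and $\rho>0$ such that $K\geq c$ within distance $2\rho$ of $z_0$. By covering, there is $w_i'$ within $h$ of $w_i$ such that the slab $W_i=\{|\theta^\top x-w_i'|\leq\rho h\}$ has $\int_{W_i}\tilde g_n\geq ch^dm_n$. We evaluate the estimator at the points $w_i'+hz_0$, whose windows are disjoint. Cells on which $\tilde g_n>0$ have diameter $o(h)$. If such a cell meets $W_i$, the $i$th kernel weight is at least $c$ on all of it, and the other weights vanish on it.

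A spell is the period from one redraw to the next. The spells starting after time zero are independent and identically distributed, with mean length $1/\bar\chi$. With probability tending to one, the first $\lfloor\bar\chi n/2\rfloor$ of them end before time $n$. Assign one of these spells to $i$ if its cell meets $W_i$ and has $\tilde g_n>0$, and its length is at least $\ell$. Given the cell, the last event has probability at least $1/e$.

Let $V_i$ be the sum of $(A\ell)^2$ over the spells assigned to $i$. Since $\nu\geq\Pi/\ell$,
\[
\E V_i\geq cnh^dm_n,\qquad\mathrm{Var}\,V_i\leq(nh^d)^{2/3}\,\E V_i .
\]
By the inequalities of Chebyshev and Markov, with probability tending to one at least half of the $i$ have $V_i\geq cnh^dm_n$. Put $L=\lceil\frac13\log(2N)\rceil$, which is $O(\log n)$ because $N\leq Ch^{-d}$. Every term of $V_i$ is at most $(nh^d)^{2/3}$. So for these $i$ the assigned spells can be split into $L$ groups, each contributing at least $V_i/(2L)$.

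Condition on everything except the signs of the assigned spells, which are independent and fair. The $N$ kernel sums are then independent. The $i$th is a constant plus a Rademacher sum whose coefficients are at least $cA\ell$. By the Paley--Zygmund inequality, a Rademacher sum exceeds half its standard deviation with probability at least $3/32$. Applying this to each group, the whole Rademacher sum exceeds $c\sqrt{LV_i}$ with probability at least $(3/32)^L\geq c/N$. By symmetry, the kernel sum exceeds this level in absolute value with at least the same probability, whatever the constant. Hence one of the sums does so with probability at least $c$. \QED

\pf{Theorem \ref{main}}(i) Here $p/(p-d)<\min\{s,2\}$. Take $u$ strictly between these numbers. Lemma \ref{radon} with $\mu=\sigma$ gives $\sup_h\M_hg(\theta)<\infty$ for almost every $\theta$. Theorem \ref{basic} and (\ref{cover}) give (\ref{rate}) for every such $\theta$.

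(ii) This construction works for all $d<p$. Let $\BB$ be the unit ball. On the shell $\{2^{-j}<|x|\leq2^{1-j}\}$, $j\geq1$, put
\[
\ell=\lceil2^{jp/b}\rceil,\qquad A=2^{jp/\delta}/\sqrt j .
\]
These functions are admissible in Lemma \ref{chain} because $\delta>2$. Also $A^2\ell\geq2^{jp/s}/j\geq2^{j(p-d)}/j$. Let $\log\log n\leq j\leq c\log n$ with $c$ small. Then $\tilde g_n=A^2\ell$ on the $j$th shell, and every slab $\{|\theta^\top x-w|\leq h_n\}$ with $|w|\leq h_n^{1/2}$ meets this shell in volume at least $ch_n^d2^{-j(p-d)}$. Summing over $j$, Lemma \ref{chain} applies to every $\theta$ with $m_n=c\log\log n$ and $N\geq ch_n^{-d/2}$. It gives $\Delta_n(\theta,h_n)\geq cr_n\sqrt{\log\log n}$ with probability at least $c$.

(iii) The set $\{\theta:\sup_h\M_hg(\theta)=\infty\}$ is Borel and contains all exceptions. Suppose its dimension exceeds some $a>\max\{1,1/(s-1)\}$. By Frostman's lemma it carries a nonzero finite measure satisfying the hypothesis of Lemma \ref{radon}. There is $u<\min\{s,2\}$ with $a>1/(u-1)>0$, so the lemma gives a contradiction.

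Now let $m=\max\{1,1/(s-1)\}$ be an integer; then $m+1<p$. There is a model with $m+1$ covariates in which every index fails. If $s\leq2$, then $s=(m+1)/m$ and we use the construction in (ii). If $s>2$, we use that of Theorem \ref{plane} below. Append $p-m-1$ uniform covariates that are independent over time and of everything else. The unit sphere of $\R^{m+1}\times\{0\}$ is then exceptional, and it has dimension $m$. \QED

\pf{Theorem \ref{const}}Take $u$ as in the proof of Theorem \ref{main}(i). Let $v_j$ be the $j$th term of $v$. The set $\{x=x'\}$ is $P\otimes P$-null, so on it the law of $(Z_0,Z_j)$ equals $\mu_j$. Hence $|v_j|\leq(g_j+g_{-j})/2$. The series therefore converges absolutely, and $|v|\leq g$.

\emph{Choice of $\theta$.} Consider the functions
\begin{gather*}
e_J=\sum_{|j|>J}g_j,\qquad e'_m=f\,\E[G^2B1(G>m)|X_0=\cdot\,],\\
e''_{J,\rho}=f\sum_{|j|\leq J}\E[G^2(Z_0)1(0<|X_j-X_0|\leq\rho)|X_0=\cdot\,].
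\end{gather*}
They decrease to zero in $L_u$ as $J\to\infty$, as $m\to\infty$, and as $\rho\to0$ with $J$ fixed, respectively. By Lemma \ref{radon} and monotonicity, for almost every $\theta$ the sup norms of their images under $R_\theta$ tend to zero, and $R_\theta g$ and $R_\theta v$ are continuous. Next let
\[
\Gamma_{J,\rho}(\theta,h)=h^{-d}\sum_{|j|\leq J}\E\left[G(Z_0)G(Z_j)1\left(|X_j-X_0|>\rho,\ |\theta^\top(X_j-X_0)|\leq2h\right)\right].
\]
Since $\sigma\{|\theta^\top z|\leq t\}\leq C(t/|z|)^d$, its $\sigma$-integral is bounded in $h$. The Borel--Cantelli lemma along dyadic $h$ gives $\Gamma_{J,\rho}(\theta,h)=O(\log^2(1/h))$ for almost every $\theta$, all $J$ and all rational $\rho>0$. Fix $\theta$ with all these properties. Write $h=h_n$ and $V=\|K\|_2^2\max R_\theta v$. We have $V\geq0$ because $R_\theta v$ has compact support.

\emph{Covariances.} Let $F_w(z)=\varphi(z)K((w-\theta^\top x)/h)$ and
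\begin{align*}
\gamma_n(w,w')&=(Qh^d)^{-1}\mathrm{Cov}\left(S_Q(\bar F_w),S_Q(\bar F_{w'})\right),\\
D_n(w,w')&=h^{-d}\sum_{|j|\leq J}\E\left[|F_w(Z_0)F_{w'}(Z_j)|1(|X_j-X_0|>\rho)\right].
\end{align*}
The following estimates are uniform in $w,w'$. By (\ref{cov}), $\gamma_n(w,w)\leq C$. Removing the truncation changes $\gamma_n$ by at most $C\|R_\theta e'_M\|_\infty^{1/2}=o(1)$, and leaves
\[
h^{-d}\sum_{|j|<Q}(1-|j|/Q)\,\mathrm{Cov}(F_w(Z_0),F_{w'}(Z_j)).
\]
The lags $|j|>J$ contribute at most $C\|R_\theta e_J\|_\infty$. For $|j|\leq J$ the weights tend to one, and the products of means are negligible because $|\E F_w|\leq Ch^d$. Split the remaining expectations according to whether $|X_j-X_0|$ is zero, lies in $(0,\rho]$, or exceeds $\rho$. Up to an error $C\|R_\theta e_J\|_\infty$, the first part equals
\[
h^{-d}\int K\left(\frac{w-y}h\right)K\left(\frac{w'-y}h\right)R_\theta v(y)\,dy .
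\]
The second is at most $C\|R_\theta e''_{J,\rho}\|_\infty$ in absolute value, and the third at most $D_n(w,w')$. Given $0<\eps<1$, we can thus fix $J$ and then $\rho$ so that, for large $n$,
\begin{equation}\label{gam}
\begin{aligned}
\left|\gamma_n(w,w)-\|K\|_2^2R_\theta v(w)\right|&\leq\eps+D_n(w,w),\\
|\gamma_n(w,w')|&\leq\eps+D_n(w,w')\qquad\text{if }|w-w'|>2h .
\end{aligned}
\end{equation}
Let $\mathcal G$ be the $O(h^{-d})$ points of $\eps h\mathbb Z^d$ in a large fixed ball. Each $x$ lies in a bounded number of their windows, so
\begin{equation}\label{count}
\sum_{w\in\mathcal G}D_n(w,w)=O(\Gamma_{J,\rho}(\theta,h))=O(\log^2n),\qquad\sum_{w,w'\in\mathcal G}D_n(w,w')=O(h^{-d}).
\end{equation}
Call $w\in\mathcal G$ good if $D_n(w,w)\leq\eps$. All but $O(\log^2n)$ points are good.

\emph{Upper bound.} Put $t_n=\sqrt{2nh^d\log h^{-d}}$. Divide the sample into alternating blocks of lengths $Q$ and $q$, and attach the remainder to the last short block. The short blocks have total length $o(n)$. By Lemma \ref{maxineq}(a) they contribute $o_\PP(t_n)$, uniformly on $\mathcal G$. On the long blocks apply the same lemma with $\tau^2=h^d\gamma_n(w,w)$, once to the good points and once, with $N=\log^3n$, to the others. This gives
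\[
\max_{w\in\mathcal G}|S_n(F_w)|/t_n\leq\sqrt{(1+\eps)(V+2\eps)}+o_\PP(1).
\]
The difference $H$ between the kernel at $w$ and at the nearest grid point has $\int H^2g\leq C\eps^2h^d$. By Lemma \ref{maxineq}(b), passing to all $w$ adds at most $C\eps+o_\PP(1)$, with $C$ independent of $\eps$.

\emph{Lower bound.} We may assume $V>4\eps$. On some ball $\|K\|_2^2R_\theta v\geq V-\eps$, and this ball contains at least $ch^{-d}$ good points. Join two of them if $|w-w'|\leq2h$ or $D_n(w,w')>\eps$. By (\ref{count}) the graph has $O(h^{-d})$ edges. By Tur\'an's theorem it has an independent set of size $N\geq ch^{-d}$.

On this set, (\ref{gam}) shows that the variances $\gamma_n(w,w)$ are at least $V-2\eps$ and the covariances are at most $2\eps$. By the Sudakov--Fernique inequality and Gaussian concentration, a centered Gaussian vector with covariance $\gamma_n$ has maximum at least $(1-o_\PP(1))\sqrt{2(V-4\eps)\log N}$.

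We now use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017) in the following form. Take $k$ independent and identically distributed centered vectors in $\R^N$, whose coordinates are bounded by $L$ and have variances between two positive constants. Then the largest coordinate of their sum divided by $\sqrt k$ is within Kolmogorov distance $C(L^2\log^7(kN)/k)^{1/6}$ of its Gaussian counterpart.

Apply this to the $k\sim n/Q$ coupled long blocks, with coordinates the centered block sums of $\bar F_w$ divided by $\sqrt{Qh^d}$. By (\ref{small}),
\[
L^2/k\leq CQ^2M^2/(nh^d)\leq Cn^{-2\eps_0}\log^2n .
\]
Together with (\ref{couple}) and the bound for the short blocks, this yields $\max_{\mathcal G}S_n(F_w)/t_n\geq\sqrt{V-4\eps}-o_\PP(1)$. Let $\eps\to0$. \QED

\pf{Theorem \ref{plane}}C\'ordoba (1977) proved that $\|\M_hF\|_{L_2(\sigma)}\leq C\sqrt{\log(1/h)}\,\|F\|_2$ in the plane, for $h\leq1/2$. Since $s=b>2$, we have $\|g1(g>t)\|_2\leq Ct^{1-b/2}$. Splitting $g$ at $t=(\log n)^{1/b}$ gives $\|\M_{h_n}g\|_{L_2(\sigma)}\leq C(\log n)^{1/b}$. The first claim now follows from Theorem \ref{basic}.

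For $0<\rho<1/2$, a fixed disc contains a set of area at most $C/\log(1/\rho)$ that includes a $1\times\rho$ rectangle in every direction; see Keich (1999). Let $E_j$ be such a set for $\rho_j=\exp(-2^j)$, so that $|E_j|\leq C2^{-j}$. Put $A=1$ and $\ell(x)=\max\{\lceil2^{j/b}\rceil:x\in E_j\}$. Set $\ell=1$ outside all $E_j$ and on the null set where the maximum does not exist. Then $|\{\ell>t\}|\leq Ct^{-b}$.

Fix $0<\eps<\min\{\eta,(1-\eta)/3\}$ and choose $j$ with $n^{-\eps}\leq\rho_j<n^{-\eps/2}$. Given $\theta$, take a rectangle in $E_j$ whose long side is orthogonal to $\theta$. Almost everywhere on it, $\ell\geq c(\log n)^{1/b}$. It contains at least $c\rho_j/h_n$ strips of length one and width $2h_n$ whose center lines are $10h_n$ apart. The set $\{\ell>(nh_n)^{1/3}\}$ has area $o(\rho_j)$, so at least half of the strips have at least half of their area outside it. Lemma \ref{chain} applies with $m_n=c(\log n)^{1/b}$ and $N\geq cn^{\eta-\eps}$. \QED

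\pf{Theorem \ref{kakeya}}We have $\kappa(1)\leq d$ and $\kappa(\infty)=0$. By interpolation, $\kappa(s)$ is convex in $1/s$, and hence continuous for $1<s<\infty$.

(i) Choose $u<s$ and $\kappa'$ with $\kappa(u)<\kappa'<\kappa$. Since $g\in L_u$, Markov's inequality and the Borel--Cantelli lemma along dyadic $h$ give $\M_hg(\theta)=O(h^{-\kappa'})$ for almost every $\theta$. Apply (\ref{cover}) and Theorem \ref{basic}.

(ii) Fix $\kappa<\kappa_2<\kappa_1<\kappa(s)$ and put $D=d/(s-1)$. By (\ref{cover}), for infinitely many $n$ there is $F\geq0$ with $\|F\|_s=1$ and $\|\M_hF\|_{L_s(\sigma)}\geq h^{-\kappa_1}$, where $h=h_n$. The parts of $F$ where $F\leq1$ and where $F>h^{-D}$ have maximal functions bounded by $C$; the second has integral at most $h^d$. Among the remaining dyadic level sets there is therefore a set $E$, at a level $1\leq t\leq h^{-D}$, with
\[
|E|\leq t^{-s},\qquad\|\M_h(t1_E)\|_{L_s(\sigma)}\geq ch^{-\kappa_1}/\log n .
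\]
As $\M_h(t1_E)\leq Ct$, a second dyadic decomposition gives $y\geq1$ such that $\Omega=\{\M_h(t1_E)\geq y\}$ satisfies $y\,\sigma(\Omega)^{1/s}\geq ch^{-\kappa_1}/\log^2n$.

Draw $k=\lceil C\log n/\sigma(\Omega)\rceil$ independent uniform orthogonal matrices. With positive probability the images of $\Omega$ cover a given $h$-net of $\Theta$ of polynomial size. Fix such matrices, and let $E'$ be the union of the images of $E$. Then $|E'|\leq\pi:=kt^{-s}$. By (\ref{cover}), for large $n$ and \emph{every} $\theta$,
\begin{equation}\label{every}
\pi^{-1/s}\M_h1_{E'}(\theta)\geq cyk^{-1/s}\geq2h^{-\kappa_2}.
\end{equation}
It follows that $ch^{-\kappa_2}\leq\pi^{-1/s}\leq h^{-D}$.

Select sample sizes $n_i\geq e^i$, with sets $E_i'$ and numbers $\pi_i<1$, so sparse that $\pi_{i+1}\leq\pi_i/2$ and $\sum_{l>i}\pi_l\leq h_{n_i}^{d+D}$. Remove from each $E_i'$ all the later sets. The sets become disjoint, and the left side of (\ref{every}) decreases by at most one. Put
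\[
\ell=\lceil\pi_i^{-1/b}\rceil,\qquad A=\pi_i^{-1/\delta}/\sqrt i\qquad\text{on }E_i',
\]
and $\ell=A=1$ elsewhere. These functions are admissible in Lemma \ref{chain}. Let $n=n_i$ be large. On $E_i'$ we have $\ell\geq\log\log n$. We also have $A\ell\leq2h_n^{-D}\leq(nh_n^d)^{1/3}$, because the condition on $\eta$ reads $\eta(d+3D)<1$. Thus $\tilde g_n\geq\pi_i^{-1/s}/\log n$ on $E_i'$. For every $\theta$, Lemma \ref{chain} applies with $N=1$ and $m_n=ch_n^{-\kappa_2}/\log n$. Since $\kappa_2>\kappa$, this rules out (\ref{krate}).

(iii) Testing on the indicator of a ball of radius $h$ gives the inequality. If $\kappa(p/(p-d))=0$, convexity gives the reverse inequality. Let $d\leq p/2$ and $u=p/(p-d)\leq2$. Majorize the indicator of the unit ball of $\R^d$ by a Schwartz function with compactly supported Fourier transform. For $F\geq0$ this gives
\[
\M_hF(\theta)\leq C\int_{|\xi|\leq C/h}|\widehat F(\theta\xi)|\,d\xi .
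\]
With $a=p-d$ the exponent in (\ref{shell}) is zero, and $u'\geq u$. Summing over $O(\log(2/h))$ shells shows that $\kappa(u)=0$. \QED

\pf{Theorem \ref{ES}}Let $\Upsilon$ consist of all the functions $\varphi_1,\varphi_2$, with envelope $G=C(1+|Y_t|)$. If $\lambda$ moves by at most $\eps$, these functions move by at most $C\eps G+G1(|U_\lambda|\leq C\eps G)$. By Assumption \ref{A5}(i),
\[
\PP(|U_\lambda|\leq C\eps G)\leq C\eps^{1/2}+\PP(G>\eps^{-1/2})\leq C\eps^{1/2}.
\]
H\"older's inequality and a grid of values of $\lambda$ now verify Assumption \ref{A2}. The condition on $b$ and $\delta$ gives Assumption \ref{A4} with $\eta=1/(2\alpha+1)$, and places us in case (i) of Theorem \ref{main}. Hence, for almost every $\theta$,
\[
\Delta_n(\hat\theta,\hat h)=O_\PP\left((\log n/n)^{\alpha/(2\alpha+1)}\right).
\]
By Taylor's formula the bias is at most $C\hat h^\alpha$, uniformly, which is of the same order. The target numerators are bounded and the target denominators are at least $\tau$, so the rate passes to the ratio. \QED

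\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Math. Centre Tracts 112.

Bickel, P. and M. Rosenblatt (1973). On some global measures of the deviations of density function estimates. \emph{Ann. Statist.} 1.

Bourgain, J. (1991). Besicovitch type maximal operators and applications to Fourier analysis. \emph{Geom. Funct. Anal.} 1.

Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.

C\'ordoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.} 99.

Dedecker, J. and F. Merlev\`ede (2017). Density estimation for $\tilde\beta$-dependent sequences. \emph{Electron. J. Stat.} 11.

Delyon, B. (1990). Limit theorem for mixing processes. Technical report, IRISA, Rennes.

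Doukhan, P., P. Massart and E. Rio (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30.

Doukhan, P., P. Massart and E. Rio (1995). Invariance principles for absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31.

Einmahl, U. and D. Mason (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. \emph{J. Theoret. Probab.} 13.

Escanciano, J. C. (2020). Uniform rates for kernel estimators of weakly dependent data. arXiv:2005.09951.

Falconer, K. (1980). Continuity properties of $k$-plane integrals and Besicovitch sets. \emph{Math. Proc. Cambridge Philos. Soc.} 87.

Gin\'e, E. and A. Guillou (2002). Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38.

Hansen, B. (2008). Uniform convergence rates for kernel estimation with dependent data. \emph{Econometric Theory} 24.

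Keich, U. (1999). On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\R^2$. \emph{Bull. London Math. Soc.} 31.

Kristensen, D. (2009). Uniform convergence rates of kernel estimators with heterogeneous dependent data. \emph{Econometric Theory} 25.

Masry, E. (1996). Multivariate local polynomial regression for time series: uniform strong consistency and rates. \emph{J. Time Ser. Anal.} 17.

Oberlin, D. and E. Stein (1982). Mapping properties of the Radon transform. \emph{Indiana Univ. Math. J.} 31.

Oberlin, R. (2007). Bounds for Kakeya-type maximal operators associated with $k$-planes. \emph{Math. Res. Lett.} 14.

OpenAI (2026). The Kakeya maximal conjecture in three dimensions. Preprint, github.com/openai/math.

Peres, Y. and W. Schlag (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Math. J.} 102.

Stein, E. (1961). On limits of sequences of operators. \emph{Ann. of Math.} 74.

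Stute, W. (1982). A law of the logarithm for kernel density estimators. \emph{Ann. Probab.} 10.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. \emph{Probab. Theory Related Fields} 107.

\endgroup
\end{document}
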